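\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\eps}{\varepsilon}

\title{Transaction Fee Mechanism Design\\ with a Private Marginal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a block has room for all demand, Roughgarden's tipless variant of
EIP-1559 maximizes surplus and is incentive-compatible both for users
(DSIC) and for myopic miners (MMIC). This guarantee assumes that the
miner's marginal cost is common knowledge. We determine how much of it
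survives when that one number is private.

Suppose the base fee is $r>0$ and valuations are at most $H\ge 2r$.
For blocks that are sufficiently large relative to transactions, and
up to an arbitrarily small additive loss per unit of block space, the
best approximation of the optimal surplus by a DSIC and MMIC mechanism
is $\Theta(\sqrt{\log(H/r)})$. The lower bound covers randomized
mechanisms and involves neither congestion nor collusion. The matching
``ladder mechanism'' assumes risk-neutral participants with one
transaction per user, and it uses on-chain randomness and costlessly
listed unconfirmed bids. We also show that deterministic MMIC
mechanisms that serve the highest bidders at a common price lose a
factor of $\Omega(\log(H/r))$.
\end{abstract}

\section{Introduction}\label{s:intro}

Including a transaction in a block costs the miner something, and a
transaction fee mechanism (TFM) has to cover that cost.
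Roughgarden~\cite{R21} models it by a marginal cost $\mu$ per unit of
size, and both of his recommended designs depend on this parameter. In
the 1559 mechanism, a user's straightforward bid is the base fee plus
a tip of $\mu$. In the tipless mechanism, a tip of $\mu$ is written
into the protocol. If the base fee is not excessively low, either
design then includes exactly the transactions worth including.

That analysis takes $\mu$ to be common knowledge, and \cite{R21} lists
the need to update a hard-coded tip as a drawback of the tipless
mechanism. An obvious remedy is to ask the miner for its cost. Three
obstacles stand in the way:
\begin{enumerate}
\item[(1)] The miner can overstate its cost, and so must be paid a rent
to report it honestly.
\item[(2)] This rent must come from users, whose valuations are also
private.
\item[(3)] The protocol sees demand only through the miner, who can
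hide real transactions and add fake ones while misreporting its cost.
\end{enumerate}
How much surplus can a mechanism guarantee under (1)--(3), if it is to
remain dominant-strategy incentive-compatible for users (DSIC) and
incentive-compatible for myopic miners (MMIC)?

\subsection*{A Tight Bound}

Let $r$ be the base fee, $H\ge 2r$ an upper bound on valuations, and
$C$ the block size in units of the largest transaction size. We look
for guarantees of the form
\[
\text{surplus}\ \ge\ \frac{\text{optimal surplus}}{\alpha}-\eps C
\]
that hold for every mempool and every $\mu$, with surplus measured net
of $r$ and $\mu$. For every $\eps\in(0,r]$ and every sufficiently
large $C$, the best possible factor is
\[
\alpha=\Theta\bigl(\sqrt{\log(H/r)}\bigr).
\]

The lower bound uses only mempools that fit in a single block, where
the tipless mechanism with known $\mu$ is DSIC, MMIC, OCA-proof, and
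fully efficient. It applies to the model of~\cite{R21} and to a larger
design space, adapted from Chung and Shi~\cite{CS23}, in which the miner
lists bids at no cost and the protocol confirms a random subset of
them. The upper bound is a mechanism in this larger space. It is
exactly DSIC and exactly MMIC for risk-neutral participants, with one
transaction per user. We do not claim that it resists collusion.

\subsection*{Paper Structure}

Section~\ref{s:prelim} sets out the model, and Section~\ref{s:ic}
extends DSIC and MMIC to a private cost. Section~\ref{s:ladder} defines
the ladder mechanism.

Section~\ref{s:results} proves the results. Section~\ref{ss:lb} gives
the general lower bound (Theorem~\ref{t:lb}) and a stronger
$\Omega(\log(H/r))$ bound for deterministic single-price mechanisms
(Proposition~\ref{p:single}). Sections~\ref{ss:windows}
and~\ref{ss:fluid} analyze the ladder mechanism as if users were
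infinitesimal, and Section~\ref{ss:ub} carries the analysis over to
finite mempools (Theorem~\ref{t:ub}). Section~\ref{s:disc} discusses
limitations and open questions.

\subsection*{Related Work}

\paragraph{Miners with private information.}
The closest work is by Bahrani, Garimidi, and Roughgarden~\cite{BGR23},
who give the block producer an arbitrary private valuation for blocks.
They prove that a mechanism that is then incentive-compatible for users
and the producer cannot charge fees, and has no meaningful welfare
guarantee. Their follow-up~\cite{BGR24} recovers a guarantee by adding
searchers to the model. Our miner belongs to the one-parameter family
with valuation $-\mu$ times the size of the block. Their impossibility
results concern mechanisms that handle all valuations, and do not
determine what is achievable for this family.

\paragraph{Other limits on fee mechanisms.}
Chung and Shi~\cite{CS23}, Chung, Roughgarden, and Shi~\cite{CRS24},
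and Gafni and Yaish~\cite{GY24} rule out various combinations of
incentive-compatibility and collusion-resistance when block space is
scarce. Our lower bound assumes neither scarcity nor
collusion-resistance. Ganesh, Thomas, and Weinberg~\cite{GTW24} let the
miner supply an input such as a reserve price, with a focus on miner
revenue and off-chain influence. The monopolistic price mechanism of
Lavi, Sattath, and Zohar~\cite{LSZ19} lets the miner choose a single
price, and a one-rung ladder in Section~\ref{s:ladder} corresponds to
that choice.

\paragraph{Regulation and trade.}
Obstacles (1) and (2) are classical~\cite{BM82,MS83}. Guo and
Shmaya~\cite{GS19} and Bergemann, Heumann, and Morris~\cite{BHM25}
study the regulation of a monopolist without a prior on its cost. Deng,
Mao, Sivan, and Wang~\cite{DMSW22} obtain a constant fraction of the
optimal gains from trade in Bayesian bilateral trade. In these models
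the seller cannot fabricate demand, and that ability drives our lower
bound.

\paragraph{Borrowed techniques.}
Demand curves made of a point mass and an equal-revenue tail appear
in~\cite{GS19}, and the decomposition of surplus by doubling quantiles
appears in~\cite{DMSW22}. Our last step stabilizes a rule with uniform
noise, as in Kalai and Vempala~\cite{KV05}. It then mixes in a small
strictly truthful component, as in Nissim, Smorodinsky, and
Tennenholtz~\cite{NST12}.

\section{Preliminaries}\label{s:prelim}

\subsection{The Basic Model}

We follow~\cite{R21} in studying one block, of capacity $C\ge1$. The
history of the chain is fixed and determines a base fee $r>0$. A
transaction $t$ in the mempool $M$ has an identifier, a public size
$s_t\in(0,1]$, a private valuation $v_t\in[0,H]$, and a bid $b_t\ge0$.
Valuations and bids are per unit of size, and $H\ge 2r$. Each user
controls one transaction. The miner bears a cost $\mu\ge 0$ per unit of
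confirmed size, and only the miner knows $\mu$. We write $z^+$ for
$\max\{z,0\}$.

\begin{definition}[Surplus]
The \emph{surplus} of a set $S\subseteq M$ is
$\sum_{t\in S}(v_t-r-\mu)s_t$. Its maximum over the sets of total size
at most $C$ is denoted by $\OPT(M,\mu)$.
\end{definition}

When exactly the base fee is burned, surplus is the joint utility
of~\cite{R21}. Any further burn is treated as a transfer to the holders
of the currency.

\subsection{The Design Space}

\begin{definition}[Transaction Fee Mechanism]\label{d:tfm}
A \emph{proposal} $(B,\hmu)$ consists of a finite set $B$ of
transactions, with their bids, and a reported cost $\hmu\ge0$. Given a
proposal, a \emph{TFM} confirms a possibly random subset of $B$ of
total size at most $C$. It charges each confirmed transaction at most
its bid and charges the others nothing. It passes part of the proceeds
to the miner and burns the rest.
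\end{definition}

The randomness is drawn by the protocol after the proposal is made. We
write $x_t(B,\hmu)$ for the probability that $t$ is confirmed,
$p_t(B,\hmu)$ for its expected charge per unit of size (including any
burn), and $R(B,\hmu)$ for the miner's expected revenue. A TFM may
depend on $r$, $H$, $C$, and the identifiers.

\section{Incentive Compatibility with a Private Cost}\label{s:ic}

\subsection{Users and Myopic Miners}

An honest miner proposes $(M,\mu)$. Users do not know $\mu$, so their
bids must be optimal for all of its values.

\begin{definition}[DSIC]
A TFM is \emph{DSIC} if, for every reported cost and all bids of the
other transactions, the bid $b_t=v_t$ maximizes $v_tx_t-p_t$.
\end{definition}

\begin{definition}[MMIC]
A miner with cost $\mu$ and mempool $M$ may create a set $F$ of fake
transactions and propose any $(B,\hmu)$ with $B\subseteq M\cup F$. Its
utility is
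\begin{equation}\label{eq:miner}
\underbrace{R(B,\hmu)}_{\text{revenue}}
-\underbrace{\sum_{t\in B\cap F}p_t(B,\hmu)s_t}_{\text{charges to fakes}}
-\underbrace{\mu\sum_{t\in B}x_t(B,\hmu)s_t}_{\text{marginal costs}} .
\end{equation}
A TFM is \emph{MMIC} if $(M,\mu)$ maximizes~\eqref{eq:miner} for every
$M$ and $\mu$.
\end{definition}

\begin{remark}[The Original Model Is Included]
Fix payment and burning rules in the sense of~\cite{R21}. Suppose that
for each $\mu$ some allocation rule makes them MMIC and DSIC, with an
individually rational dominant strategy $\sigma$ that does not depend
on $\mu$. On the proposal $(B,\hmu)$, apply $\sigma$ to the bids and
run the allocation rule for $\hmu$. The resulting TFM is DSIC. It is
also MMIC, because every proposal yields a block that the miner could
have built directly.
\end{remark}

\subsection{Approximation}

\begin{definition}[$(\alpha,\eps)$-Approximation]
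Let $W(M,\mu)$ be the expected surplus of the confirmed transactions
when the bids are truthful and the proposal is $(M,\mu)$. A TFM is an
\emph{$(\alpha,\eps)$-approximation} if
$W(M,\mu)\ge \OPT(M,\mu)/\alpha-\eps C$ for all $M$ and $\mu$.
\end{definition}

\begin{example}[The 1559 and Tipless Mechanisms]\label{ex:old}
In the 1559 mechanism, a lone user with a high valuation does best by
bidding $r+\mu$. No bid is therefore dominant when $\mu$ is private.

The tipless mechanism stays DSIC and MMIC, even if its tip is drawn at
random, but no factor $\alpha$ works for all $\eps$. Given $k\ge1$, put
$\Delta=(H-r)/(2k)$. Some interval $[\mu,\mu+\Delta]\subseteq[0,H-r]$
contains the tip with probability at most $1/k$. For this $\mu$, and a
block's worth of transactions with valuation $r+\mu+\Delta$, the
mechanism obtains at most a $1/k$ fraction of the optimal surplus.
\end{example}

\section{The Ladder Mechanism}\label{s:ladder}

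The mechanism rests on three ideas.
\begin{enumerate}
\item Within a narrow range of prices near the miner's cost, fake
transactions are expensive compared with the miner's margin. There, we
can pay the miner a small rent for many different quantities, and give
some of the space bought in this way to the highest bidders.
\item Such a scheme can get substantial weight in only a few price
ranges. We choose the $T$ ranges that the miner likes best.
\item In every range we also run a light version of the scheme. It
reallocates so little space that the base fee deters fakes.
\end{enumerate}

Fix $\eps\in(0,r]$ and rescale the currency so that $\eps=4$. Put
\[
L=\lfloor H\rfloor,\qquad \Lambda=\ln(H/r)\ge\ln 2,\qquad
T=\lceil\sqrt{\Lambda}\,\rceil .
\]
It is convenient to fold the base fee into the cost. We write $c=r+\mu$
for the true total cost and $m=r+\hmu$ for the reported one.

\paragraph{Demand, curves, and plans.}
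The integers $1,\dots,L$ are called \emph{levels}. A \emph{demand} is a
vector $d\in\mathbb{R}_{\ge0}^L$, with cumulative demands
$D_i=\sum_{k\ge i}d_k$. A \emph{curve} is a sequence
$0=a_0\le a_1\le\dots\le a_L$. Its \emph{height} is $a_L$, and its
\emph{charges} are
\[
\pi_i(a)=\sum_{k\le i}k(a_k-a_{k-1})=i\,a_i-\sum_{k<i}a_k .
\]
A curve of height at most 1 describes a lottery that posts the price
$k$ with probability $a_k-a_{k-1}$. Demand at level $i$ is then served
with probability $a_i$ and pays $\pi_i(a)$ in expectation.

A \emph{plan} $(a,G)$ consists of a curve and a gross payment $G$ to the
miner, out of which the base fee is to be paid. If $d'\le d$ is the
real part of the demand and the rest is fake, the miner's utility is
\begin{equation}\label{eq:u}
u(a,G;d,d',c)=G-c\,(d\cdot a)-(d-d')\cdot\pi(a).
\end{equation}
This expression is linear in the plan.

\paragraph{Windows.}
Partition the levels greater than $r$, from the bottom up, into
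\emph{windows} $I=\{\ell,\dots,h\}$ with
$h=\min\{L,\lfloor 13\ell/12\rfloor\}$. The lower ends of consecutive
windows have ratio greater than $13/12$, so there are at most
$1+12.5\Lambda\le14\Lambda$ windows.

Fix a window $I$, a demand $d$, and $m\ge r$. For $0<z\le D_\ell$, let
\[
P(z)=\max\{i\in I: D_i\ge z\},
\]
and let $P(z)=0$ for $z>D_\ell$. Put $U(z)=(P(z)-m)^+$.

For $0<z\le D_\ell$, let $e^z$ be the curve that serves the top $z$
units of demand, with all levels from $h$ upward treated as tied.
Explicitly, $e^z$ is zero below level $i=P(z)$. If $i<h$, it equals
$(z-D_{i+1})/d_i$ at level $i$ and 1 above it. If $i=h$, it equals
$z/D_h$ from level $h$ onward. In both cases
\begin{equation}\label{eq:rank}
d\cdot e^z=z \qquad\text{and}\qquad d\cdot\pi(e^z)\ge zP(z).
\end{equation}

\paragraph{Ladders.}
A \emph{ladder} is a finite, possibly empty, sequence of positive
\emph{rungs} $z_1,z_2,\dots$ with $z_{k+1}\ge2z_k$. For each integer
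$j\ge0$, let $\mathcal{L}_j$ be a ladder with at most $2^j$ rungs that
maximizes $\sum_{z\in\mathcal{L}_j}zU(z)$ and has no rung with
$U(z)=0$.\footnote{A maximizer exists: pad ladders with initial zeros,
and note that $zU(z)$ is upper semicontinuous on $[0,D_\ell]$. Ties are
broken throughout by a fixed measurable rule, such as the lexicographic
one.} Give it the weight $w_j=4^{-(j+1)}$. The total weight of all
rungs is then at most
\begin{equation}\label{eq:weights}
\sum_{j\ge0}2^jw_j=\tfrac12 .
\end{equation}
Define
\[
N_I(d,m)=\sum_jw_j\sum_{z\in\mathcal{L}_j}zU(z),\qquad
Y=\sum_jw_j\sum_{z\in\mathcal{L}_j}z,
\]
and define the \emph{profit} of the window by
\[
g_I(d,m)=\max\Bigl\{N_I(d,m),\ 3D_\ell\bigl(\tfrac{11}{12}\ell-m\bigr)^+\Bigr\}.
\]

\begin{definition}[Window Plan]\label{d:window}
For $\theta\in(0,\frac12]$, the \emph{$\theta$-plan} of $I$ at $(d,m)$
is defined as follows.
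\begin{itemize}
\item[(a)] If $g_I=0$, it is the zero plan.
\item[(b)] If $g_I=3D_\ell(\frac{11}{12}\ell-m)>0$, it is the \emph{flat
plan}: $a_i=3$ for $i\ge\ell$, $a_i=0$ otherwise, and
$G=3D_\ell\cdot\frac{11}{12}\ell$.
\item[(c)] Otherwise it is the \emph{ladder plan}: with $y=4\theta^2Y$,
\[
a=\sum_jw_j\sum_{z\in\mathcal{L}_j}
\Bigl((1-\theta)\,e^z+\frac{\theta z}{\min\{z,y\}}\,e^{\min\{z,y\}}\Bigr),
\qquad
G=\sum_jw_j\sum_{z\in\mathcal{L}_j}zP(z).
\]
\end{itemize}
\end{definition}

In the ladder plan, a rung $z$ buys $w_jz$ units of space at the price
$P(z)$. A $1-\theta$ fraction of this space is spread over the top $z$
units of demand. The rest is concentrated on the top $\min\{z,y\}$
units.

\begin{definition}[Fluid Rule]\label{d:fluid}
Given $(d,m)$, \emph{select} the $T$ windows with the largest profits,
or all windows if there are fewer than $T$. The plan $(a(d,m),G(d,m))$
of the \emph{fluid rule} is
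\[
\frac1{12T}\sum_{I\text{ selected}}\bigl(\tfrac12\text{-plan of }I\bigr)
\ +\ \frac{r}{72H}\sum_{\text{all }I}\bigl(\tfrac rH\text{-plan of }I\bigr).
\]
Its profit is $f(d,m)=G(d,m)-m\,(d\cdot a(d,m))$.
\end{definition}

\paragraph{Finite mempools.}
A real user can change the plan by changing its bid. We limit this
influence with noise and outweigh what remains with a small uniform
price lottery. The parameters are
\[
\phi=\frac1{4L},\qquad \eta=\frac{\phi}{2L},\qquad
K=\frac{2L}{\eta}=16L^3,\qquad \Gamma=\frac{2L^2K}{\eta}=256L^7 .
\]

\begin{definition}[Ladder Mechanism]\label{d:mech}
On the proposal $(B,\hmu)$, with $m=r+\hmu$:
\begin{itemize}
\item[(a)] Give $t$ the level $i(t)=\min\{\lfloor b_t\rfloor-1,L\}$,
ignoring bids below 2. Lay the transactions end to end in decreasing
order of level, breaking ties by identifier. Let $\rho_t$ be the
fraction of $t$ that lies within the first $C-1$ units, and put
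$d_i=\sum_{t:\,i(t)=i}\rho_ts_t$.

\item[(b)] Let $Z$ be uniform on $[0,K]^L$, let $\tilde d=d+Z$, and let
$\chi$ be the indicator of the event $f(\tilde d,m)>\Gamma$. With
expectations taken over $Z$, put
\[
\bar a=\E\bigl[\chi\,a(\tilde d,m)\bigr],\qquad
\xi=\frac{\E\bigl[\chi\,Z\cdot a(\tilde d,m)\bigr]}{\sum_{i>m}d_i},
\]
where $\xi=0$ if the denominator is zero. Define the curve $A=A(d,m)$
by $A_i=0$ for $i\le m$ and
\[
A_i=\bar a_i+\phi\cdot\#\{k: m<k\le i\}+\xi\qquad\text{for }i>m .
\]

\item[(c)] Confirm $t$ with probability $x_t=\rho_tA_{i(t)}$. Viewing
$x_t$ as a function of $t$'s own bid, set
$p_t=b_tx_t(b_t)-\int_0^{b_t}x_t(b)\,db$.

\item[(d)] Give the miner the expected revenue $R=\bar G-r\,(d\cdot A)$,
where
\[
\bar G=\E\bigl[\chi\,(G(\tilde d,m)-\Gamma)\bigr]+\phi\sum_{k>m}kD_k .
\]
\end{itemize}
\end{definition}

Section~\ref{ss:ub} shows that these expectations are realized by a TFM
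in the sense of Definition~\ref{d:tfm}.

\section{Main Results: How Much Surplus Survives?}\label{s:results}

Table~\ref{table:main} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|l|}\hline
TFM & DSIC? & MMIC? & Factor $\alpha$\\ \hline
tipless, fixed or random tip & yes & yes & unbounded (Ex.~\ref{ex:old})\\
any single-price TFM & not required & required & $\Omega(\log(H/r))$ (Prop.~\ref{p:single})\\
any TFM & required & required & $\Omega(\sqrt{\log(H/r)})$ (Thm.~\ref{t:lb})\\
ladder & yes & yes & $O(\sqrt{\log(H/r)})$ (Thm.~\ref{t:ub})\\ \hline
\end{tabular}
\caption{Approximation with a private marginal cost, for small $\eps$
and large $C$.}\label{table:main}
\end{table}

\subsection{Lower Bounds}\label{ss:lb}

Suppose that some users value inclusion at $v$. A miner with cost zero
can report the cost $v/2$ and fabricate many transactions that are
barely worth including at that cost. If their bids follow an
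equal-revenue distribution, the fakes appear to hold a lot of surplus
but can be charged very little for it. An approximately efficient
mechanism has to serve them. It then has to serve the real users too,
and to reimburse the miner at the inflated cost. The honest miner must
be paid as much as this deviation would earn. These rents add up across
different scales of $v$, while the revenue available from users does
not.

\begin{theorem}[Lower Bound]\label{t:lb}
Let $J\ge2$ be an integer with $4^{J^2}\le H/r$, and let $C\ge1$. Every
DSIC and MMIC $(\alpha,r)$-approximation has $\alpha\ge J/44$. This
holds even if the approximation guarantee is required only for mempools
of at most $C$ unit-size transactions.
\end{theorem}

\begin{proof}
Rescale so that $r=1$. Put $n=\lfloor C\rfloor$, $N=J^2$, and
\[
v_j=2^{N+1}J^{J-j},\qquad \mu_j=v_j/2\qquad(j=1,\dots,J).
\]
Then $v_1\le4^{J^2}\le H$. Define a random mempool $M_j^+$ in which
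each of $n$ fixed identifiers independently carries
\begin{itemize}
\item a \emph{spike} transaction with valuation $v_i$, with probability
$1/v_i$, for $i=1,\dots,j$;
\item a \emph{tail} transaction with valuation $\mu_j+1+2^k$, with
probability $2^{-k}/16$, for $k=0,\dots,N-1$;
\item no transaction, with the remaining probability.
\end{itemize}
All sizes are 1 and all bids are truthful. Every tail valuation is less
than $v_j$. Let $M_j$ be the set of spike transactions, and let
$M_{j-1}$ be the set of those with valuation greater than $v_j$. The
distribution of $M_{j-1}$ agrees with its definition at stage $j-1$.
Let $\Pi(M,\mu)$ be the utility of an honest miner, and put
$Q_j=\E[\Pi(M_j,0)]/n$. Thus $Q_0=0$.

\emph{Charges.}
Consider the proposal $(M_j^+,\mu_j)$. Let $x(v)$ and $p(v)$ be the
confirmation probability and expected charge of a transaction
conditioned on having valuation $v$, averaged over the identifiers. Let
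$z_1<z_2<\cdots$ be the possible valuations, and put $x(z_0)=p(z_0)=0$.
By DSIC and independence, $x$ is nondecreasing and
\begin{equation}\label{eq:myerson}
p(z_k)-p(z_{k-1})\le z_k\bigl(x(z_k)-x(z_{k-1})\bigr).
\end{equation}
(For $k=1$ this holds because no one is charged more than its bid.)

Let $\beta_j$ be the value of $x$ at the largest tail valuation. Every
tail valuation $z=\mu_j+1+2^k$ satisfies
\begin{equation}\label{eq:tailrev}
(z-\mu_j)\cdot\Pr[\text{tail, with valuation}\ge z]
\le 2^{k+1}\cdot\frac{2^{1-k}}{16}=\frac14 .
\end{equation}
By~\eqref{eq:myerson}, the expectation of $p-\mu_jx$ over the tail is
at most a combination of the left-hand sides of~\eqref{eq:tailrev},
with the increments of $x$ as coefficients. These increments sum to
$\beta_j$, so
\begin{equation}\label{eq:tail}
\E\Bigl[\sum_{t\text{ in the tail}}(p_t-\mu_jx_t)\Bigr]\le \frac{n\beta_j}4 .
\end{equation}
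The same argument applies to the proposal $(M_J,0)$, where
$v_i\Pr[v\ge v_i]\le 2$ for every $i$. It bounds the expected total
charge by $2n$, and hence
\begin{equation}\label{eq:budget}
Q_J\le2 .
\end{equation}

\emph{Rents.}
A miner with cost 0 and mempool $M_j$ can fake the tail and propose
$(M_j^+,\mu_j)$. A miner with cost $\mu_j$ and mempool $M_j^+$ can
propose $(M_{j-1},0)$. By MMIC, for every realization,
\begin{align*}
\Pi(M_j,0)&\ge\Pi(M_j^+,\mu_j)+\mu_j\sum_{t\in M_j}x_t
-\sum_{t\text{ in the tail}}(p_t-\mu_jx_t),\\
\Pi(M_j^+,\mu_j)&\ge\Pi(M_{j-1},0)-\mu_j|M_{j-1}|,
\end{align*}
where $x_t$ and $p_t$ are evaluated at $(M_j^+,\mu_j)$. Because
$x(v_j)\ge\beta_j$, the term $\mu_j\sum_{t\in M_j}x_t$ has expectation
at least $n\beta_j/2$. Also, $\E|M_{j-1}|\le 2n/(Jv_j)$. Together
with~\eqref{eq:tail}, these bounds give
\begin{equation}\label{eq:rec}
Q_j\ge Q_{j-1}+\frac{\beta_j}4-\frac1J .
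\end{equation}

\emph{Surplus.}
At the cost $\mu_j$, each tail valuation contributes $n/16$ to the
expected optimal surplus, and each spike valuation contributes at most
$n$. Since $C\le2n$, the approximation guarantee implies
\begin{equation}\label{eq:need}
j+\frac{\beta_jN}{16}\ \ge\ \frac{N}{16\alpha}-2 .
\end{equation}
Thus $\beta_j\ge1/\alpha-32/J$. Summing~\eqref{eq:rec} over $j$ and
using~\eqref{eq:budget} gives $2\ge J/(4\alpha)-8-1$, so
$\alpha\ge J/44$.
\end{proof}

Call a TFM \emph{single-price} if it is deterministic and, whenever the
listed transactions fit in a block, it confirms some number of the
highest bids and charges them a common price per unit of size. The
tipless mechanism, second-price-type auctions, and the monopolistic
price mechanism all have this form, however their proceeds are divided
between the miner and the burn.

\begin{prop}[One Price Is Not Enough]\label{p:single}
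If $C\ge H/r\ge2^{63}$, then every single-price MMIC
$(\alpha,r)$-approximation has
$\alpha\ge(\lfloor\log_2(H/r)\rfloor-61)/288$.
\end{prop}

\begin{proof}
Use the construction above with $r=1$, $J=16$, and
$N=\lfloor\log_2H\rfloor-61$, so that $v_1=2^{N+61}\le H$. Let $n$ be
the largest power of two that is at most $C$. The expected number of
transactions with each valuation is then an integer, and we use
deterministic mempools with exactly these numbers.

Suppose that $\alpha<N/288$. The right-hand side of~\eqref{eq:need} then
exceeds 16, so some tail transaction is confirmed at every stage. All
spike transactions are therefore confirmed, and
$\mu_j\sum_{t\in M_j}x_t\ge n/2$. The common price is at most the lowest
confirmed bid. This gives~\eqref{eq:budget} and,
by~\eqref{eq:tailrev}, it gives~\eqref{eq:tail} with $\beta_j=1$. Hence
\eqref{eq:rec} holds with $\beta_j=1$, and $Q_{16}\ge3$. This
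contradicts~\eqref{eq:budget}.
\end{proof}

\subsection{Incentives and Surplus in One Window}\label{ss:windows}

We return to the notation of Section~\ref{s:ladder}. Fix a window
$I=\{\ell,\dots,h\}$, a demand $d$, and $m\ge r$, and let $(a,G)$ be the
$\theta$-plan of $I$. Since $h\le\frac{13}{12}\ell$,
\begin{equation}\label{eq:far}
h-c\le3\bigl(\tfrac{11}{12}\ell-c\bigr)\qquad
\text{whenever } c\le\tfrac56\ell .
\end{equation}

\begin{lemma}[Basic Properties]\label{l:basic}\mbox{}
\begin{itemize}
\item[(a)] The curve $a$ increases only at levels of $I$ that exceed
$m$. Moreover, $G-m\,(d\cdot a)=g_I(d,m)$ and $G\le d\cdot\pi(a)$.
\item[(b)] A ladder plan has $d\cdot a=Y$ and height at most
$1/(2\theta)$. The total coefficient of $e^y$ in it is at least
$1/(8\theta)$.
\item[(c)] For each $(d,m)$, at most four windows use a ladder plan.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is immediate for the zero and flat plans. In a ladder plan, a
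rung $z\in\mathcal{L}_j$ has $P(\min\{z,y\})\ge P(z)>m$.
By~\eqref{eq:rank}, it contributes $w_jz$ to $d\cdot a$ and at least
$w_jzP(z)$ to $d\cdot\pi(a)$. This proves (a) and $d\cdot a=Y$.

By~\eqref{eq:weights} and $z/\min\{z,y\}\le1+z/y$, the height is at most
$\frac12+\theta Y/y=\frac12+\frac1{4\theta}\le\frac1{2\theta}$. The
rungs smaller than $y$ contribute at most $y/2\le Y/2$ to $Y$. The
remaining rungs give $e^y$ a coefficient of at least
$\theta Y/(2y)=1/(8\theta)$.

For (c), suppose that $m\le\frac56\ell$. Then
$N_I\le\frac12D_\ell(h-m)$, which by~\eqref{eq:far} is at most the
profit of the flat plan. A ladder plan thus requires
$\frac56\ell<m<h$, and so $\frac{12}{13}m<\ell<\frac65m$. The ends of
this interval have ratio $1.3<(13/12)^4$.
\end{proof}

The next lemma handles a miner that adds fakes and misreports its cost
at the same time.

\begin{lemma}[Manipulation Does Not Pay]\label{l:ic}
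If $\theta\in\{\frac12,\frac rH\}$, $c\ge r$, and $0\le d'\le d$, then
\[
u(a,G;d,d',c)\le g_I(d',c).
\]
\end{lemma}

\begin{proof}
Primes denote quantities computed from $d'$. The zero plan has $u=0$.
The flat plan has
\[
u=3D_\ell\bigl(\tfrac{11}{12}\ell-c\bigr)-3\ell(D_\ell-D'_\ell)
\le3D'_\ell\bigl(\tfrac{11}{12}\ell-c\bigr)\le g_I(d',c).
\]
Now consider a ladder plan. For a rung $z$, let $z'=d'\cdot e^z\le z$ be
its real part. Lemma~\ref{l:basic}(a) gives
$\ell a_i\le\pi_i(a)\le ha_i$, and the same bounds hold for each curve
$e^z$.

\emph{Case 1: $c\le\frac56\ell$.} By~\eqref{eq:far}, it suffices to show
that $u\le(h-c)D'_\ell$. If $\theta=\frac12$, the height of $a$ is at
most 1. Using $G\le d\cdot\pi(a)$, we get
\[
u\le d'\cdot\pi(a)-c\,(d\cdot a)\le(h-c)(d'\cdot a)\le(h-c)D'_\ell .
\]
If $\theta=r/H$, put
$Y'=\sum_jw_j\sum_{z\in\mathcal{L}_j}z'\le D'_\ell$.
By~\eqref{eq:rank}, the charges from the terms $(1-\theta)e^z$ cover
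$(1-\theta)G$. Real demand pays at most $(1-\theta)hY'$ of these charges,
and the miner pays the rest. The remaining payment $\theta G$ is at most
$\theta hY$. Hence
\[
u\le(1-\theta)hY'+\theta hY-cY=(h-c)Y'+(\theta h-c)(Y-Y').
\]
The last term is nonpositive, because $\theta h\le r\le c$.

\emph{Case 2: $c>\frac56\ell$.} Now $(P(z)-c)^+\le\ell/4$ for every $z$.
Fake demand pays at least $\ell$ per unit served, and
$1-\theta\ge\frac12$. Therefore
\begin{equation}\label{eq:case2}
u\le\sum_jw_j\sum_{z\in\mathcal{L}_j}
\Bigl(z\,(P(z)-c)^+-\frac\ell2(z-z')\Bigr).
\end{equation}
Fix $j$ and write $\mathcal{L}_j=(z_1,z_2,\dots)$. The real parts $z'_k$
need not form a ladder, so we shrink them to
\[
z''_k=\min_{k'\ge k}2^{k-k'}z'_{k'} .
\]
The positive terms of this sequence form a ladder with at most $2^j$
rungs. They satisfy $z''_k\le z'_k\le D'_{P(z_k)}$, and so
$P'(z''_k)\ge P(z_k)$. Since $z_k\le2^{k-k'}z_{k'}$ for $k'\ge k$,
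\[
\sum_k(z_k-z''_k)\le\sum_k\sum_{k'\ge k}2^{k-k'}(z_{k'}-z'_{k'})
\le2\sum_k(z_k-z'_k).
\]
It follows that
\[
\sum_{k:\,z''_k>0}z''_k\,(P'(z''_k)-c)^+\ \ge\
\sum_kz_k\,(P(z_k)-c)^+-\frac\ell4\cdot2\sum_k(z_k-z'_k).
\]
The right-hand side is the $j$th inner sum in~\eqref{eq:case2}. Thus
$u\le N_I(d',c)\le g_I(d',c)$.
\end{proof}

To measure surplus within the window, cap all levels at $h$. The
available surplus and the surplus of the $\theta$-plan are then
\[
\Phi_I=\sum_{i\ge\ell}d_i(\min\{i,h\}-m)^+=\int_0^\infty U(z)\,dz,
\qquad
V_I^\theta=\sum_id_ia_i(\min\{i,h\}-m).
\]

\begin{lemma}[Surplus in One Window]\label{l:surplus}\mbox{}
\begin{itemize}
\item[(a)] $g_I\le3\Phi_I$, and $g_I>0$ if and only if $\Phi_I>0$.
\item[(b)] If the plan is flat, then $\Phi_I\le8g_I$.
\item[(c)] If it is a ladder plan, then
$\Phi_I\le16\,\theta V_I^\theta+8g_I\ln(512/\theta^2)$.
\item[(d)] In all cases, $\Phi_I\le72\,V_I^{1/2}$.
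\end{itemize}
\end{lemma}

\begin{proof}
Let $F=\max_z zU(z)$, and note that $F\le\Phi_I$. The ladder
$\mathcal{L}_0$ and~\eqref{eq:weights} give $F/4\le N_I\le F/2$. The
profit of the flat plan is at most $3D_\ell(\ell-m)^+\le3F$. This proves
(a) and shows that $F\le4g_I$. If the plan is flat, then
$m<\frac{11}{12}\ell$, so
$\Phi_I\le D_\ell(h-m)\le2D_\ell(\ell-m)\le2F$. This proves (b).

For (c), the rungs of any ladder satisfy $z_k\le2(z_k-z_{k-1})$, with
$z_0=0$. Since $U$ is nonincreasing, this gives
$\sum_kz_kU(z_k)\le2\Phi_I$.

Every rung of $\mathcal{L}_j$ is at most $Y/w_j$. Any
$z\ge\zeta_j:=2\cdot4^{j+1}Y$ can therefore be appended to
$\mathcal{L}_j$, after deleting the least profitable rung if there are
already $2^j$ rungs. Because $\mathcal{L}_j$ is optimal,
\[
zU(z)\le2^{1-j}\Phi_I\qquad\text{for all }z\ge\zeta_j .
\]
Integrating over $[\zeta_j,\zeta_{j+1}]$ for each $j\ge4$ gives
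\[
\int_{\zeta_4}^\infty U\le\sum_{j\ge4}2^{1-j}\Phi_I\ln4\le\frac{\Phi_I}2 .
\]
Next, $\zeta_4=2048Y$, so
$\int_y^{\zeta_4}U\le F\ln(\zeta_4/y)\le4g_I\ln(512/\theta^2)$. Finally,
the curve $e^y$ has capped surplus $\int_0^yU$, so
$\int_0^yU\le8\theta V_I^\theta$ by Lemma~\ref{l:basic}(b). Adding the
three bounds and rearranging proves (c).

For (d), the zero plan has $\Phi_I=0$ and the flat plan has
$V_I^{1/2}=3\Phi_I$. For a ladder plan, Lemma~\ref{l:basic}(a) and
$\pi_i(a)\le\min\{i,h\}a_i$ give $g_I\le V_I^{1/2}$. Now apply (c), using
$\ln2048<8$.
\end{proof}

\subsection{The Fluid Rule}\label{ss:fluid}

Write
\[
\Phi(d,m)=\sum_id_i(i-m)^+,\qquad V(d,m)=\sum_id_i\,a_i(d,m)\,(i-m)
\]
for the available surplus and the surplus of the fluid rule.

\begin{prop}[Guarantees of the Fluid Rule]\label{p:fluid}
For every demand $d$ and all $m,c\ge r$, the plan
$(a,G)=(a(d,m),G(d,m))$ has the following properties.
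\begin{itemize}
\item[(a)] The curve $a$ vanishes at levels $i\le m$ and has height at
most $\frac12$, and $m\,(d\cdot a)\le G\le d\cdot\pi(a)$.
\item[(b)] If $0\le d'\le d$, then $u(a,G;d,d',c)\le f(d',c)$.
\item[(c)] If $d'$ is a demand with $D'_i\le D_i$ for all $i$, then
$f(d',c)\le f(d,c)$.
\item[(d)] $\Phi(d,m)\le\alpha V(d,m)$, where $\alpha\ge1$ depends only
on $\Lambda$ and $\alpha=O(\sqrt\Lambda)$.
\end{itemize}
\end{prop}

\begin{proof}
Put $\theta=r/H=e^{-\Lambda}$. The first sum in Definition~\ref{d:fluid}
has height at most $3T/(12T)=\frac14$. By Lemma~\ref{l:basic}(b,c), the
second has height at most
\[
\frac\theta{72}\Bigl(3\cdot14\Lambda+\frac4{2\theta}\Bigr)
\le\frac{42/e+2}{72}<\frac14 .
\]
The rest of (a) follows from Lemma~\ref{l:basic}(a), which also gives
\[
f(d,c)=\frac1{12T}\max_{|\mathcal{S}|\le T}\sum_{I\in\mathcal{S}}g_I(d,c)
+\frac\theta{72}\sum_Ig_I(d,c).
\]
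Part (b) follows from this formula, Lemma~\ref{l:ic}, and the linearity
of~\eqref{eq:u}. Part (c) holds because $P(z)$ and $D_\ell$, and hence
each $g_I$, are nondecreasing in the cumulative demands.

It remains to prove (d). We may assume that $\Phi>0$. Let
$I_1,\dots,I_\tau$ be the selected windows with positive profit, from
lowest to highest. Let $S_k$ be the part of $\Phi$ that comes from
levels in or above $I_k$.

\emph{Levels in or above $I_1$.} Consider the $\frac12$-plan of $I_k$.
By Lemma~\ref{l:surplus}(d), it obtains at least $\frac1{72}$ of the
capped surplus $\Phi_{I_k}$. Its height is therefore at least
$\frac1{72}$. Its curve equals that height above the window, so it also
obtains at least $\frac1{72}$ of the surplus $S_k-\Phi_{I_k}$ removed by
the cap. Hence
\begin{equation}\label{eq:heavy}
V\ge\frac1{864T}\sum_{k=1}^\tau S_k ,
\end{equation}
and in particular $S_1\le864TV$.

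\emph{Levels below $I_1$.} The remaining surplus $\Phi-S_1$ is at most
the sum of $\Phi_I$ over the windows below $I_1$. Suppose that this sum
is positive. Then some window with positive profit is not selected, so
$\tau=T$. Every window below $I_1$ has profit at most
$g^*=\min_kg_{I_k}$.

We claim that $g^*=O(V/T)$. A unit of demand at level $i$ contributes
$(i-m)^+$ to $\Phi_I$ for its own window. To the $q$th window below
that one, it contributes at most
\[
\bigl((12/13)^{q-1}i-m\bigr)^+\le(12/13)^{q-1}(i-m)^+ .
\]
Its total contribution is thus at most $14(i-m)^+$. By
Lemma~\ref{l:surplus}(a),
\[
S_k\ge\frac1{14}\sum_{k'\ge k}\Phi_{I_{k'}}\ge\frac{(T-k+1)g^*}{42}.
\]
Substituting in~\eqref{eq:heavy} gives $g^*\le84\cdot864\,V/T$, as
claimed.

Now apply Lemma~\ref{l:surplus}(b,c) to the windows below $I_1$. At most
$14\Lambda$ of them are flat, and at most four use a ladder plan. We
have $\ln(512/\theta^2)\le11\Lambda$, and the second sum in
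Definition~\ref{d:fluid} gives $\sum_I\theta V_I^\theta\le72V$. Thus
\[
\Phi-S_1\le14\Lambda\cdot8g^*+4\cdot88\Lambda g^*+16\cdot72\,V .
\]
Altogether $\Phi=O(T+\Lambda/T)\cdot V=O(\sqrt\Lambda)\cdot V$.
\end{proof}

\subsection{The Upper Bound}\label{ss:ub}

\begin{theorem}[The Ladder Mechanism Matches the Lower Bound]\label{t:ub}
Let $r>0$, $H\ge2r$, $\eps\in(0,r]$, and $C\ge300(4H/\eps)^8$. The
ladder mechanism is a DSIC and MMIC TFM that burns at least $r$ per unit
of confirmed size. It is an $(\alpha,\eps)$-approximation with
$\alpha=O(\sqrt{\log(H/r)})$, where the implied constant is absolute.
\end{theorem}

\begin{proof}
After the rescaling of Section~\ref{s:ladder}, we have $\eps=4$ and
$C\ge300L^8$. We use repeatedly that $0\le\pi_i(a)\le L$ for a curve of
height at most 1.

\emph{The correction $\xi$.} If $\chi=1$ for some value of $Z$, then
Proposition~\ref{p:fluid}(a) gives
\[
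\Gamma<G(\tilde d,m)\le L\Bigl(\sum_{i>m}d_i+LK\Bigr),
\]
and so $\sum_{i>m}d_i\ge LK/\eta$. As $Z\cdot a\le LK$, it follows that
$0\le\xi\le\eta$ in all cases. The height of $A$ is then at most
$\frac12+\frac14+\eta\le1$. The definition of $\xi$ gives
\begin{equation}\label{eq:volume}
\sum_tx_ts_t=d\cdot A
=\E\bigl[\chi\,\tilde d\cdot a(\tilde d,m)\bigr]+\phi\sum_{k>m}D_k ,
\end{equation}
and therefore
\begin{equation}\label{eq:fbar}
\bar G-m\,(d\cdot A)=\bar f(d,m)
:=\E\bigl[(f(d+Z,m)-\Gamma)^+\bigr]+\phi\sum_k(k-m)^+D_k .
\end{equation}

\emph{DSIC.} Each $D_i$ is the minimum of $C-1$ and the total size listed
at levels $i$ and above. Changing one bid changes each $D_i$ by at most
1, and so changes $d$ by at most $2L$ in the $\ell_1$ norm. The
distribution of $\tilde d$ then changes by at most $2L/K=\eta$ in total
variation. Consequently each $A_i$ changes by at most $2\eta$.

Fix the other bids, and let $x^{(k)}$ be the value of $x_t$ when $t$ has
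level $k$. The fraction $\rho_t$ is nondecreasing in $k$. The curve $A$
rises by at least $\phi\ge2\eta$ at every level above $m$. Hence
$x^{(k)}$ is nondecreasing in $k$. By Myerson's lemma~\cite{M81}, a
nondecreasing confirmation probability together with the charges in
Definition~\ref{d:mech}(c) is DSIC.

\emph{Charges.} Suppose that $t$ has level $i>m$. Level $k$ begins at
the bid $k+1$, and $x^{(k)}\le\rho_t(A_k+2\eta)$ for $k<i$. Therefore
\begin{equation}\label{eq:charge}
p_t=(i+1)x^{(i)}-\sum_{k<i}x^{(k)}
\ge\rho_t\bigl(\pi_i(A)+A_i-2\eta L\bigr)
\ge\rho_t\Bigl(\pi_i(\bar a)+\phi\sum_{m<k\le i}k\Bigr).
\end{equation}
The last step uses $A_i\ge\phi=2\eta L$ and $\xi\ge0$. For $i\le m$, the
first and last expressions are both zero.

\emph{Implementation.} We have $\sum_tx_ts_t\le C-1$. While two of the
$x_t$ are fractional, move them at random in opposite directions until
one is integral, preserving $\sum_tx_ts_t$ and both expectations. (This
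is randomized pipage rounding; cf.~\cite{AS04}.) Rounding the last
fractional coordinate adds at most 1 to the total size. The result is a
set of size at most $C$ with the required marginals.

Charge a confirmed transaction $p_t/x_t$ per unit of size. This is an
average of the bids up to $b_t$ at which $x_t(\cdot)$ jumps, so it lies
in $[r,b_t]$. By Proposition~\ref{p:fluid}(a) and $L^2K\le\Gamma$,
\[
G(\tilde d,m)-\Gamma\le d\cdot\pi(a(\tilde d,m)).
\]
With~\eqref{eq:charge}, this gives $\bar G\le\sum_tp_ts_t$.
By~\eqref{eq:fbar}, $\bar G\ge r\,(d\cdot A)$. Thus
$0\le R\le\sum_t(p_t-rx_t)s_t$. We can therefore burn $r$ per confirmed
unit, and give the miner the fixed fraction of the remaining proceeds
that makes its expected revenue $R$.

\emph{MMIC.} Let a miner with total cost $c=r+\mu$ make any proposal.
Let $d$ and $m$ be computed from that proposal, and let $d'\le d$ be the
part of $d$ that comes from real transactions. The miner's utility is
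$\bar G-c\,(d\cdot A)$ less the charges to its fakes.
By~\eqref{eq:volume} and~\eqref{eq:charge}, this is at most
\[
\E\Bigl[\chi\,\Bigl(u\bigl(a(\tilde d,m),G(\tilde d,m);\,d+Z,\,d'+Z,\,c\bigr)-\Gamma\Bigr)\Bigr]
+\phi\sum_{k>m}(kD'_k-cD_k).
\]
By Proposition~\ref{p:fluid}(b), this quantity is at most
$\bar f(d',c)$.

Let $d^*$ be the demand computed from the honest proposal. Each $D'_i$
is at most $C-1$ and at most the total size of the real transactions at
levels $i$ and above. Hence $D'_i\le D^*_i$, and
Proposition~\ref{p:fluid}(c) gives $\bar f(d',c)\le\bar f(d^*,c)$.
By~\eqref{eq:fbar}, the right-hand side is the utility of the honest
proposal.

\emph{Surplus.} Let the bids and the proposal be honest, so that $m=c$.
Since $v_t\ge i(t)$, and only levels above $c$ are served,
\[
W(M,\mu)\ge\sum_id_i\bar a_i(i-c)\ge\E\bigl[\chi\,V(\tilde d,c)\bigr]-L^2K .
\]
If $\chi=1$, then $V(\tilde d,c)\ge\Phi(d,c+1)/\alpha$ by
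Proposition~\ref{p:fluid}(d). If $\chi=0$, apply
Proposition~\ref{p:fluid}(b) with no fakes and the report $c+1$. Using
$f\ge0$ and then part (d), we get
\[
\Gamma\ge f(\tilde d,c)\ge\tilde d\cdot a(\tilde d,c+1)
\ge\frac{V(\tilde d,c+1)}L\ge\frac{\Phi(d,c+1)}{\alpha L}.
\]
In both cases, $\chi V(\tilde d,c)\ge\Phi(d,c+1)/\alpha-L\Gamma$.

Finally, $i(t)\ge v_t-2$, and $d$ is an optimal fractional packing by
level into $C-1$ units. Removing at most one unit of size from an
optimal block therefore shows that
$\Phi(d,c+1)\ge\OPT(M,\mu)-3C-L$. We conclude that
\[
W(M,\mu)\ge\frac{\OPT(M,\mu)}\alpha-3C-L-256L^8-16L^5
\ge\frac{\OPT(M,\mu)}\alpha-4C. \qedhere
\]
\end{proof}

An $(\alpha,\eps)$-approximation with $\eps\le r$ is also an
$(\alpha,r)$-approximation, so Theorems~\ref{t:lb} and~\ref{t:ub} match
up to a constant factor.

\section{Discussion}\label{s:disc}

\paragraph{A second sense in which a base fee can be too low.}
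In~\cite{R21}, a base fee is adequate if it keeps demand within the
capacity of a block. With a private cost, it matters even when capacity
is ample, because it is also the cost of confirming a fake transaction.
This is how it enters Case~1 of Lemma~\ref{l:ic}. For large blocks, our
two theorems show that a constant fraction of the surplus can be
guaranteed exactly when the base fee is at least a constant fraction of
the largest possible valuation.

\paragraph{Limits of the construction.}
The ladder mechanism settles the order of the best guarantee, but it is
not a candidate for deployment. Its constants and its required block
size are very large, and we have not addressed its running time. We do
not claim that it is OCA-proof, or that it resists users who submit
extra bids. Whether its guarantee can be matched in the original design
space of~\cite{R21}, with deterministic rules and no unconfirmed bids,
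remains open. Proposition~\ref{p:single} shows that a single-price
mechanism cannot match it.

\paragraph{Learning the cost over time.}
Our lower bound concerns one block, and a protocol that knows nothing
about the cost of that block's miner. If costs are similar across miners
and change slowly, the tip could perhaps be learned from the history, as
the base fee is. Miners would then have a reason to influence what the
protocol learns. It would be interesting to know how much of the
$\sqrt{\log(H/r)}$ loss can be avoided in that setting.

\end{document}
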